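\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Prof}{\mathsf{Prof}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ad}{\mathsf{ad}}
\newcommand{\stb}{\mathsf{st}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\lex}{\preccurlyeq}
\newcommand{\sto}{\twoheadrightarrow}
\newcommand{\ang}[1]{\langle #1\rangle}

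\title{Semantic Expressivity of Structured Argumentation Frameworks\\ with Uncertain Rules and Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Five models of arguing under qualitative uncertainty form a strict hierarchy when compared by the graphs they generate: uncertain abstract arguments, uncertain ASPIC$^+$ premises, uncertain ASPIC$^+$ rules, implicative dependencies and arbitrary dependencies. It has been left open whether these differences show in what gets \emph{accepted}. We settle this question for finite frameworks and Dung's five classical semantics, comparing formalisms by their families of possible extensions, with no bound on the number of never-accepted arguments. Under stable and admissible semantics the hierarchy collapses to two levels: independently uncertain premises already match arbitrary dependencies. Under complete, preferred and grounded semantics all five levels are distinct and realisability in the three middle ones is NP-hard, although uncertain premises realise any family once at most two sets are added to it. The lowest gap is far wider. Over $n$ acceptable arguments, the possible extensions of an argument-incomplete abstract framework have average sensitivity $O(\sqrt n)$, so they disagree with a certain premise-incomplete framework on a fraction $1/2-o(1)$ of all sets. We also characterise exactly the families of preferred extensions obtainable with implicative dependencies, and prove that flat assumption-based argumentation with uncertain rules, evaluated on sets of assumptions, matches arbitrary dependencies under all five semantics.
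\end{abstract}

\section{Introduction}

An agent who argues rarely knows which premises and inference rules are available to the other party. What she wants from a model of this uncertainty is the range of positions that the other party might hold. Formal argumentation supplies that range in two steps. An incomplete framework generates a set of defeat graphs, its \emph{completions}, and a semantics selects in each graph the jointly acceptable sets of arguments, its \emph{extensions}.

The uncertainty can be placed on whole arguments, as in abstract models, or on their components, as in structured ones. \citet{py26} compared the two options at the first step. They obtained a strict chain, in which ASPIC$^+$ with uncertain premises lies above argument-incomplete frameworks, ASPIC$^+$ with uncertain rules lies higher, and abstract frameworks with implicative and then arbitrary dependencies come last. Their comparison is sensitive to every node of every graph. It therefore does not say whether a formalism low in the chain could deliver the same positions as a higher one by means of different graphs. They propose this semantic comparison as a research direction, with the signatures of \citet{dunne15} as a model.

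Our question is which of the gaps in the chain survive the second step, and how wide they are. We answer it for finite frameworks and for admissible, stable, complete, preferred and grounded semantics. We observe a framework through its \emph{possible extensions}, the sets that are extensions of some completion. As usual for signatures, arguments that are never accepted cannot be observed, and their number is not restricted.

The results for ASPIC$^+$ are collected in Theorem~\ref{thm:map}. Under stable and admissible semantics, the four upper formalisms coincide. Under the other three semantics the chain stays strict, and deciding whether a family can be realised with uncertain premises, uncertain rules or implicative dependencies is NP-hard. Even there, uncertain premises come within two extensions of any family. The gap between uncertain arguments and uncertain premises is of another order: under each of the five semantics, there are premise-incomplete frameworks that every argument-incomplete framework gets wrong on nearly half of all sets of arguments. This gap can be closed by adding auxiliary arguments that do get accepted. One for each uncertain component is enough, and this is optimal up to an additive logarithmic term.

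Section~\ref{sec:art} reviews earlier work. Section~\ref{sec:abstract} introduces the abstract formalisms and semantic expressivity. Section~\ref{sec:aspic} contains the comparison with ASPIC$^+$, and Section~\ref{sec:other} turns to assumption-based argumentation (ABA) and deductive argumentation. Section~\ref{sec:conclusion} lists what remains open.

\section{State of the Art and Contribution}\label{sec:art}

Argument-incomplete frameworks are due to \citet{brs15}, and dependencies among their arguments to \citet{fff21}. Our possible extensions are the possible $i^*$-extensions of \citet{fff20}. On the structured side, uncertain rules were formalised by \citet{yp23} and uncertain premises by \citet{olwj25}. The closest work is that of \citet{py26}, whose formalisms and positive results we use. \citet{y26} continues it for uncertain preferences. Both papers compare sets of graphs and leave semantics aside.

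Signatures of frameworks without uncertainty were studied by \citet{dunne15}, and for ABA by \citet{bru23}. \citet{mailly24} showed that incomplete frameworks with arbitrary constraints can represent arbitrary sets of extensions, which accounts for the top of our hierarchy. To our knowledge, the signatures of structured incomplete formalisms and of implicative dependencies have not been studied.

Several of our tools have precedents. Self-defeating arguments that remove unwanted extensions come from the canonical constructions of \citet{dunne15}. What we add is that, in a structured framework, such an argument can be built from the very premises that it constrains. The upper bound in Theorem~\ref{thm:aux} uses uncertain undefeated arguments as switches, like the rewritings of \citet{agpt22}. The edge counting in Theorem~\ref{thm:smooth} follows the usual bound on the influence of monotone functions \citep{odonnell14} and its use for union-closed families \citep{karpas17}. The new step there is to control completeness and maximality.

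\section{Abstract Argumentation with Uncertainty and Its Semantics}\label{sec:abstract}

All frameworks in this paper are finite. We write $E+v$ for $E\cup\{v\}$ and, in examples, $abc$ for $\{a,b,c\}$.

\begin{definition}[\citealp{dung95}]
An \textbf{argumentation framework} (AF) is a directed graph $\ang{\A,\D}$ of arguments and defeats. A set $E$ \emph{defeats} $x$ if one of its members does, and \emph{defends} $x$ if it defeats every defeater of $x$. It is \emph{conflict-free} if it defeats none of its members. A conflict-free set is \emph{admissible} ($\ad$) if it defends all its members, \emph{complete} ($\co$) if it consists of exactly the arguments it defends, and \emph{stable} ($\stb$) if it defeats all other arguments. The maximal admissible sets are \emph{preferred} ($\pr$), and the least complete set is \emph{grounded} ($\gr$).
\end{definition}

The letter $\sigma$ ranges over these five semantics. For $W\subseteq\A$, the phrase ``in $W$'' refers to the subgraph induced by $W$, and $\sigma(W)$ is its set of $\sigma$-extensions. Recall that $\stb(W)\subseteq\pr(W)\subseteq\co(W)\subseteq\ad(W)$.

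A conflict-free set is \emph{strongly admissible} if it can be enumerated so that each member is defended by the earlier ones. To treat the semantics together, we let \textbf{$\sigma$-admissible} mean strongly admissible if $\sigma=\gr$, and admissible otherwise. The following properties are standard consequences of the definitions and of the results of \citet{dung95}.

\begin{fact}\label{fact:basic}\leavevmode
\begin{enumerate}
\item[(i)] Every $\sigma$-extension is $\sigma$-admissible. If $\sigma\neq\stb$, every $\sigma$-admissible set is included in a $\sigma$-extension. A strongly admissible set is included in every complete extension.
\item[(ii)] A conflict-free union of $\sigma$-admissible sets is $\sigma$-admissible. So is $E+x$, if $E$ is $\sigma$-admissible and defends $x$.
\item[(iii)] If $E$ is $\sigma$-admissible in $W$, $E\subseteq W'$, and no argument of $W'\setminus W$ defeats a member of $E$, then $E$ is $\sigma$-admissible in $W'$.
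\item[(iv)] No conflict-free set defends a self-defeating argument.
\end{enumerate}
\end{fact}

\subsection{Uncertain Arguments and Dependencies}

\begin{definition}[\citealp{brs15,fff21}]
An \textbf{arg-IAF} is an AF whose arguments are partitioned into fixed ones, $\A^F$, and uncertain ones, $\A^?$. Its \textbf{worlds} are the sets $W$ with $\A^F\subseteq W\subseteq\A$, and its \textbf{completions} are the subgraphs they induce.

A \textbf{dep-arg-IAF} keeps only the worlds satisfying a given set of dependencies. These have the forms ``if all of $X$ are present, so is one of $Y$'', ``one of $X$ is present'' and ``not all of $X$ are present'', for non-empty $X,Y\subseteq\A^?$. We require that at least one world remains. An \textbf{imp-arg-IAF} uses only the first form, with $Y$ a singleton.
\end{definition}

\begin{fact}\label{fact:worlds}
Over a given AF, the sets of worlds of dep-arg-IAFs are all non-empty families of subsets of $\A$ \citep[Proposition~1]{py26}. Those of imp-arg-IAFs are the families that contain $\A$ and are closed under intersection. To obtain such a family, take its least member as $\A^F$ and impose all implications that hold in it.
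\end{fact}

\subsection{Semantic Expressivity}

\begin{definition}
The \textbf{possible extensions} and the \textbf{profile} of an incomplete framework $X$ are
\[
\Ext_\sigma(X)=\bigcup_{W}\sigma(W)\qquad\text{and}\qquad\Prof_\sigma(X)=\{\sigma(W)\mid W\text{ a world of }X\},
\]
where the union is over the worlds of $X$. We say that $X$ \textbf{realises} a family $\bS$ under $\sigma$ if $\Ext_\sigma(X)=\bS$ up to a one-to-one renaming of arguments. For classes of frameworks, $\mathcal Y\lex_\sigma\mathcal X$ means that every family realised in $\mathcal Y$ is realised in $\mathcal X$. We write $\equiv_\sigma$ and $\prec_\sigma$ for the associated equivalence and strict relation. The relations $\lex^{p}_\sigma$ and $\prec^{p}_\sigma$ are defined in the same way from profiles.
\end{definition}

\citet{py26} write $\mathcal Y\lex\mathcal X$ when the set of completions of each member of $\mathcal Y$ is, up to a single renaming, that of a member of $\mathcal X$. We call this relation \emph{structural}. It implies $\lex^p_\sigma$, which implies $\lex_\sigma$. A separation by possible extensions is thus the strongest kind.

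Call a finite family of finite sets a \textbf{$\sigma$-candidate} if it contains $\varnothing$ (for $\ad$) or is non-empty (for $\co,\pr,\gr$). For $\stb$, every such family is a candidate. Clearly only candidates can be realised.

\begin{fact}\label{fact:dep}
Under $\co$, $\pr$ and $\gr$, dep-arg-IAFs realise every candidate: take its members as worlds, with no defeats.
\end{fact}

\section{ASPIC$^+$ with Uncertain Components}\label{sec:aspic}

\subsection{The Formalisms in Brief}

\begin{definition}[\citealp{mp13}]
A \textbf{structured argumentation framework} consists of a language; a contrariness function assigning a set of formulas $\overline\varphi$ to each formula $\varphi$; strict ($\sto$) and defeasible ($\Rightarrow$) rules with finite bodies; a partial function naming defeasible rules by formulas; premises, divided into axioms and ordinary premises; and a preference relation on arguments. Each $\varphi$ has a contradictory, that is, some $\psi\in\overline\varphi$ with $\varphi\in\overline\psi$.

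Each premise is an argument for itself. A rule, together with one argument for each formula in its possibly empty body, forms an argument for its head. An argument $A$ for $\varphi$ \emph{attacks} $B$ on a subargument $B'$ if $\varphi\in\overline\psi$, where $\psi$ is one of the following: $B'$ itself, if it is an ordinary premise (undermining); the head of the top rule of $B'$, if that rule is defeasible (rebutting); or the name of that rule (undercutting). The attack is a \emph{defeat} if it is an undercut, if $\psi\notin\overline\varphi$, or if $A$ is not strictly less preferred than $B'$.
\end{definition}

\begin{definition}[\citealp{yp23,olwj25,py26}]
In a \textbf{prem-ISAF} some premises are marked as uncertain, and in a \textbf{rul-ISAF} some rules are. The other components are fixed. Each choice of uncertain components generates a \textbf{world}, consisting of the arguments that use only fixed and chosen components. The completions are the subgraphs induced by the worlds. We assume that there are finitely many arguments and uncertain components.
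\end{definition}

\begin{fact}[\citealp{py26}, Theorems 3, 5 and 10]\label{fact:chain}
\[
\text{arg-IAFs}\lex\text{prem-ISAFs}\lex\text{rul-ISAFs}\lex\text{imp-arg-IAFs}\lex\text{dep-arg-IAFs}.
\]
\end{fact}

\begin{fact}\label{fact:sub}
In a prem-ISAF or rul-ISAF, every complete extension of every world is closed under subarguments. This is because worlds are so closed, and a defeater of a subargument defeats the whole argument.
\end{fact}

\subsection{What Uncertain Premises Can Realise}

Our constructions share one device. Let $\Pi$, $B$ and $H$ be disjoint finite sets, and put $V=\Pi\cup B$. The members of $H$ are called \emph{switches}. A \textbf{blocker} is a triple $\ang{Z,Y,N}$, with a \emph{trigger} $Z\subseteq\Pi\cup H$, \emph{guards} $Y\subseteq V$ and \emph{targets} $N\subseteq V$. Given $P\subseteq\Pi\cup H$, it is \emph{active} for $E\subseteq V$ if $Z\subseteq P$ and $Y\cap E=\varnothing$.

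\begin{lemma}\label{lem:block}
For any set of blockers there is a prem-ISAF, with uncertain premises $\Pi\cup H$, such that the following holds in the world generated by $P$. The conflict-free sets are the subsets of $V_P=B\cup(P\cap\Pi)$. Such a set $E$ is
\begin{itemize}
\item admissible iff no blocker active for $E$ targets a member of $E$;
\item complete iff it consists of the members of $V_P$ that no blocker active for $E$ targets;
\item stable, in the case $H=\varnothing$, iff $E=V_P$ and no blocker is active for $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $V\cup H$ as ordinary premises, those in $B$ being fixed. For each blocker $\beta=\ang{Z,Y,N}$ add a rule $Z\Rightarrow p_\beta$ named $n_\beta$, where $p_\beta$ and $n_\beta$ are new atoms. Put $Y+p_\beta\subseteq\overline{n_\beta}$, put $p_\beta\in\overline v$ for $v\in N$, and put $h\in\overline h$ for $h\in H$. Give each atom its negation as a contradictory. No argument concludes a negation. The preference relation is empty.

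The world generated by $P$ consists of $B\cup P$ and one argument for each blocker with $Z\subseteq P$. Switches and blockers defeat themselves. A member of $V$ is defeated exactly by the blockers that target it, and defeats exactly the blockers that it guards. The claims follow, using Fact~\ref{fact:basic}(iv) for complete sets.
\end{proof}

The first consequence is that the independence of premises places no restriction on stable or admissible outcomes.

\begin{theorem}\label{thm:universal}
Every $\bS\subseteq\wp(V)$ is realised under $\stb$ by a prem-ISAF with $|V|$ uncertain premises. If $\varnothing\in\bS$, the same prem-ISAF realises $\bS$ under $\ad$, $\co$ and $\pr$.
\end{theorem}

\begin{proof}
Let $\Pi=V$ and $H=\varnothing$, and take the blocker $\ang{Z,V\setminus Z,V}$ for each $Z\in\wp(V)\setminus\bS$. In the world generated by $P$, this blocker is active for $E$ iff $E\subseteq Z\subseteq P$. So $P$ is stable there iff $P\in\bS$, and no other set is stable. Hence $\Ext_\stb=\bS$.

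A non-empty $E\notin\bS$ is admissible in no world, because of the blocker with $Z=E$. If $\varnothing\in\bS$, we therefore have $\bS=\Ext_\stb\subseteq\Ext_\pr\subseteq\Ext_\co\subseteq\Ext_\ad\subseteq\bS$.
\end{proof}

Grounded semantics needs a construction in which defence is well-founded. Given $\bS\subseteq\wp(V)$ and $\Pi\subseteq V$, call $S\cap\Pi$ the \emph{trace} of $S$. The \emph{fibre} of a trace $T$ is $\bS_T=\{S\in\bS\mid S\cap\Pi=T\}$.

\begin{theorem}\label{thm:fibre}
Let $\varnothing\neq\bS\subseteq\wp(V)$, and let $\Pi\subseteq V$ be linearly ordered. Suppose that every initial segment of a trace is a trace, and that every fibre has a least and a greatest member. Then a single prem-ISAF realises $\bS$ under $\co$, $\pr$ and $\gr$. In particular (taking $\Pi=\varnothing$), this holds for every family containing $\varnothing$ and $V$.
\end{theorem}

\begin{proof}
Let $\bT$ be the set of traces, $B=V\setminus\Pi$ and $\Pi_{<p}=\{q\in\Pi\mid q<p\}$. Take a switch $h_S$ for each $S\in\bS$ that is not the greatest in its fibre. For each $T\in\bT$ take the blockers
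\begin{enumerate}
\item[(a)] $\ang{T,\ \Pi_{<p}\setminus T,\ \{p\}}$, for $p\in\Pi$ with $T\subseteq\Pi_{<p}$ and $T+p\notin\bT$;
\item[(b)] $\ang{T,\ \Pi\setminus T,\ B\setminus\max\bS_T}$;
\item[(c)] $\ang{T+h_S,\ \Pi\setminus T,\ B\setminus S}$, for each switch with $S\in\bS_T$;
\item[(d)] $\ang{T+h_S+h_{S'},\ \Pi\setminus T,\ B\setminus\min\bS_T}$, for any two distinct switches with $S,S'\in\bS_T$.
\end{enumerate}
Fix $P\subseteq\Pi\cup H$. Build $G\in\bT$ greedily: start from $\varnothing$, scan $P\cap\Pi$ in increasing order, and add an element whenever the result is a trace. We claim that, for every initial segment $I$ of $\Pi$,
\begin{equation}\label{eq:greedy}
T\in\bT\text{ and }G\cap I\subseteq T\subseteq P\cap I\quad\text{imply}\quad T=G\cap I.
\end{equation}
Otherwise let $p$ be the least element of $T\setminus G$. Then $(G\cap\Pi_{<p})+p$ is an initial segment of $T$, hence a trace, and $p$ would have been added.

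Let $E$ be any complete extension of the world generated by $P$. We show by induction on $p\in\Pi$ that $p\in E$ iff $p\in G$. If $E\cap\Pi_{<p}=G\cap\Pi_{<p}$, then by \eqref{eq:greedy} a blocker of type (a) targeting $p$ is active iff its trigger is $G\cap\Pi_{<p}$. There is such a blocker iff $(G\cap\Pi_{<p})+p\notin\bT$, which gives the inductive step. So $E\cap\Pi=G$.

By \eqref{eq:greedy} with $I=\Pi$, the active blockers of types (b)--(d) are those with $T=G$ whose switches lie in $P$. Thus $E=\max\bS_G$ if $P$ contains no switch of this fibre, $E=S$ if it contains only $h_S$, and $E=\min\bS_G$ if it contains several. The complete extension is therefore unique, so it is also the preferred and the grounded one, and it belongs to $\bS$. Each $S\in\bS$ is obtained by choosing $S\cap\Pi$, together with $h_S$ if that switch exists.
\end{proof}

\subsection{Comparing Uncertain Premises and Uncertain Arguments}

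We now show that arg-IAFs are very far from this behaviour. Given an arg-IAF, let $\bU$ be the family of all sets $E$ that are $\sigma$-admissible in $\A^F\cup E$.

\begin{lemma}\label{lem:union}
In an arg-IAF, $\Ext_\sigma\subseteq\bU$, and $\bU$ is closed under conflict-free unions. If $\sigma\ne\stb$, each member of $\bU$ is included in a member of $\Ext_\sigma$. Every conflict-free superset of a member of $\Ext_\stb$ belongs to $\Ext_\stb$.
\end{lemma}

\begin{proof}
The inclusion follows from Fact~\ref{fact:basic}(iii). If $E,E'\in\bU$ have a conflict-free union, both are $\sigma$-admissible in $\A^F\cup E\cup E'$ by (iii), and so is their union by (ii). The next claim is (i). Finally, a possible stable extension defeats every fixed argument outside it, so a conflict-free superset $G$ is stable in $\A^F\cup G$.
\end{proof}

Let $|V|=n\geq1$. An \emph{edge} is a pair $(E,v)$ with $E\subseteq V$ and $v\in V\setminus E$. It \emph{enters} a family $\bS\subseteq\wp(V)$ if $E\notin\bS$ and $E+v\in\bS$, and \emph{leaves} it if $E\in\bS$ and $E+v\notin\bS$. Write $\mathrm{in}(\bS)$ and $\mathrm{out}(\bS)$ for the numbers of such edges. The \textbf{average sensitivity} of $\bS$ is $(\mathrm{in}(\bS)+\mathrm{out}(\bS))/2^{n-1}$. Its largest value is $n$, attained by the family $\mathsf{Even}$ of subsets of even size. For even $n$, Theorems~\ref{thm:universal} and~\ref{thm:fibre} show that prem-ISAFs realise $\mathsf{Even}$ under each of the five semantics.

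\begin{theorem}\label{thm:smooth}
Let $\bS\subseteq\wp(V)$ be realised by an arg-IAF, of any finite size, under any of the five semantics. Then $\bS$ has average sensitivity at most $3\sqrt n+20$, and
\[
|\bS\mathbin{\triangle}\mathsf{Even}|\ \geq\ \Big(\frac12-\frac{3}{2\sqrt n}-\frac{10}{n}\Big)2^n .
\]
\end{theorem}

\begin{proof}
We may assume $V\subseteq\A$, by adding any missing elements as uncertain arguments that defeat only themselves. We use two counting facts.

First, consider any $\mathbb F\subseteq\wp(V)$. Counting the edges that end and start at its members gives $\mathrm{in}(\mathbb F)-\mathrm{out}(\mathbb F)=\sum_{E\in\mathbb F}(2|E|-n)$. Over all $E\subseteq V$, the quantity $2|E|-n$ has mean $0$ and mean square $n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:balance}
|\mathrm{in}(\mathbb F)-\mathrm{out}(\mathbb F)|\le\tfrac12\sum_{E\subseteq V}\big|2|E|-n\big|\le\tfrac12\sqrt n\,2^n .
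\end{equation}
Second, a set that is not conflict-free has at most two elements whose removal makes it conflict-free, since each must be an endpoint of a given defeat inside the set.

If $\sigma=\stb$, Lemma~\ref{lem:union} shows that an edge $(E,v)$ leaves $\bS$ only if $E$ is conflict-free and $E+v$ is not. So $\mathrm{out}(\bS)\leq2\cdot2^n$, and \eqref{eq:balance} gives the sensitivity bound.

Now let $\sigma\neq\stb$, so that $\bS\subseteq\bU\subseteq\wp(V)$. A conflict-free set outside $\bU$ has at most one element whose removal puts it in $\bU$, by closure under unions. Together with the second counting fact, this gives $\mathrm{out}(\bU)\le2\cdot2^n$. Hence
\begin{equation}\label{eq:U}
\mathrm{in}(\bU)\le(2+\tfrac12\sqrt n)2^n .
\end{equation}
This settles $\sigma=\ad$, where $\bS=\bU$.

For the remaining semantics, call an edge $(E,v)$ \emph{critical} if there is $c\in V$ such that $E+v$ and $E+c$ are conflict-free but $E+v+c$ is not. The set $E+v+c$ determines $\{v,c\}$, so there are at most $2\cdot2^n$ critical edges.

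\medskip\noindent
[\textbf{Claim.} Let $E\in\bU$, and let $(E,v)$ and $(E,v')$ be distinct non-critical edges with $E+v,E+v'\in\bS$. Then $E\in\bS$.]

\smallskip
Choose worlds with $E+v\in\sigma(W)$ and $E+v'\in\sigma(W')$. Let $U$ consist of the arguments of $W$ that $E+v$ neither contains nor defeats, and define $U'$ likewise from $W'$ and $E+v'$. By admissibility, no argument of $U\cup U'$ defeats a member of $E$. So $E$ is $\sigma$-admissible in every world between $\A^F\cup E$ and $W^*=\A^F\cup E\cup U\cup U'$.

\smallskip\noindent
[Case: $\sigma\in\{\co,\gr\}$] By Fact~\ref{fact:basic}(i) it suffices to show that $E$ is complete in $W^*$. Suppose that it defends some $c\in W^*\setminus E$ there. Then $E+c$ is $\sigma$-admissible, so it is included in a possible extension, and $c\in V$. As the two edges are not critical, neither $E+v$ nor $E+v'$ defeats $c$. It follows that $c\in U\cup U'$. For uncertain $c$ this holds by the definition of $W^*$, and a fixed $c$ lies in $W\cap W'$ and differs from $v$ or from $v'$. Say $c\in U$. Since $E+v$ is complete in $W$, some $x\in W$ defeats $c$ and is not defeated by $E+v$. Also $x\notin E+v$, because $c\in U$. So $x\in U\subseteq W^*$, and $E$ does not defend $c$ after all.

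\smallskip\noindent
[Case: $\sigma=\pr$] Put $W_1=\A^F\cup E\cup U\subseteq W$ and $W_2=\A^F\cup E\cup U'\subseteq W'$. We first show:
\begin{equation}\label{eq:dagger}
\text{every }E^*\supseteq E\text{ that is admissible in }W_1\text{ is included in }E+v.
\end{equation}
Such a set lies in $V$, so $E^*+v$ is conflict-free, as $(E,v)$ is not critical. An argument of $W$ that defeats a member of $E^*$ is thus either defeated by $E+v$, or lies in $U$ and is defeated by $E^*$. Hence $E^*+v$ is admissible in $W$, and the maximality of $E+v$ gives \eqref{eq:dagger}. The same holds for $W_2$ and $v'$.

If $v$ is uncertain, then $v\notin W_1$, and $E$ is preferred in $W_1$. So let $v$ be fixed. Then $E+v\subseteq W_2$, but $E+v$ is not admissible in $W_2$, since it is not included in $E+v'$. As $E$ is admissible in $W_2$, some $x\in W_2$ defeats $v$ and is not defeated by $E+v$, and this $x$ defeats no member of $E$. Thus $E$ is admissible in the world $W_1+x$. Let $E^*\supseteq E$ be preferred there. We have $x\notin E^*$, for otherwise $x$ would make $(E,v)$ critical. So $E^*$ is admissible in $W_1$, and $E^*\subseteq E+v$ by \eqref{eq:dagger}. Since $E+v$ does not defeat $x$, we get $E^*=E$. This proves the Claim.

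\medskip
An edge $(E,v)$ entering $\bS$ either enters $\bU$, or is critical, or is non-critical with $E\in\bU\setminus\bS$. By the Claim there is at most one edge of the last kind for each $E$. With \eqref{eq:U} we obtain $\mathrm{in}(\bS)\le(5+\frac12\sqrt n)2^n$. By \eqref{eq:balance}, $\mathrm{in}(\bS)+\mathrm{out}(\bS)\le(10+\frac32\sqrt n)2^n$, which is the sensitivity bound.

Finally, if an edge $(E,v)$ neither enters nor leaves $\bS$, then $E$ or $E+v$ lies in $\bS\mathbin{\triangle}\mathsf{Even}$. There are $n2^{n-1}$ edges, and each set is an end of $n$ of them. Hence $n\,|\bS\mathbin{\triangle}\mathsf{Even}|\ge n2^{n-1}-(10+\frac32\sqrt n)2^n$.
\end{proof}

\begin{remark}[A small witness]
Under $\ad$, $\co$ and $\pr$, a prem-ISAF with $4n$ rules realises $\mathsf{Even}$. Take uncertain ordinary premises $v_1,\dots,v_n$ and a fixed, self-defeating premise $q_{0,0}$. For $1\le i\le n$ and $j\in\{0,1\}$, take the rules $q_{i-1,j},v_i\Rightarrow q_{i,1-j}$ and $q_{i-1,j}\Rightarrow q_{i,j}$, the latter being undercut by $v_i$. Let $q_{n,1}$ undermine every $v_i$. No argument using $q_{0,0}$ belongs to an admissible set, and the arguments for $q_{n,1}$ act as the blockers of Theorem~\ref{thm:universal} for the sets $Z$ of odd size.
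\end{remark}

One may try to close the gap by accepting some extra arguments and then disregarding them. Say that an arg-IAF $I$ \textbf{simulates $X$ with $k$ auxiliary arguments} if, for some set $K$ of $k$ arguments, $\{E\setminus K\mid E\in\Ext_\sigma(I)\}$ equals $\Ext_\sigma(X)$ up to renaming. Never-accepted arguments remain free of charge.

\begin{theorem}\label{thm:aux}
Under each of the five semantics, every prem-ISAF or rul-ISAF with $m$ uncertain components is simulated by an arg-IAF with $m$ auxiliary arguments. For each $m\ge4$, some prem-ISAF with $m$ uncertain premises requires at least $m-\log_2(m+1)$.
\end{theorem}

\begin{proof}
For the upper bound, keep the defeat graph and make all its arguments fixed. For each uncertain component add an uncertain, undefeated argument that defeats every argument using that component. Let $K'$ be the set of new arguments in some completion. The old arguments not defeated by $K'$ form a world $W$ of the original framework, and every world arises in this way. The other old arguments cannot be defended. Hence deleting $K'$ maps the $\sigma$-extensions of the completion onto $\sigma(W)$.

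For the lower bound, let $\bS$ consist of the subsets of size at most $\lfloor m/2\rfloor$ of an $m$-element set $V$. It is realised with $m$ uncertain premises by Theorem~\ref{thm:universal} or, for $\gr$, by Theorem~\ref{thm:fibre} with $\Pi=V$, where no switches occur. In a simulation, $V$ is conflict-free, since any two of its elements are accepted together. Suppose that possible extensions $E,E'$ agree on $K$ and yield distinct sets of size $\lfloor m/2\rfloor$. Then $E\cup E'$ is conflict-free. By Lemma~\ref{lem:union} it is included in a possible extension, which has too many elements of $V$. So $2^k\ge\binom{m}{\lfloor m/2\rfloor}\ge2^m/(m+1)$.
\end{proof}

\subsection{What Implicative Dependencies Can Realise}

In this subsection and the next, $\sigma\in\{\co,\pr,\gr\}$ and $V=\bigcup\bS$. These semantics must produce an extension in every world, and extensions of large worlds constrain those of smaller ones.

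\begin{lemma}\label{lem:anchor}
Every world $W$ has a $\sigma$-extension $G$, called an \emph{anchor}, with the following property. If $G\subseteq W'\subseteq W$, $S\in\sigma(W')$ and $S\cup G$ is conflict-free, then $G\subseteq S$.
\end{lemma}

\begin{proof}
For $\co$ and $\gr$, take the grounded extension. It stays strongly admissible in $W'$, so it is included in $S$. For $\pr$, take any preferred extension. Then $S\cup G$ is admissible in $W'$, and $S$ is maximal.
\end{proof}

Call a subset of $V$ \textbf{compatible} if any two of its elements lie in a common member of $\bS$. In a framework realising $\bS$, compatible sets are conflict-free. Recall that a closure operator is an extensive, monotone and idempotent map on sets.

\begin{definition}
A closure operator $\cl$ on $V$ \textbf{fits} $\bS$ if the following conditions hold.
\begin{enumerate}
\item[(C1)] Some member of $\bS$ is included in $\cl(\varnothing)$.
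\item[(C2)] If $S_1,\dots,S_k\in\bS$ ($k\geq1$) have the same closure $C$ and a compatible union, then some $M\in\bS$ satisfies $S_1\cup\dots\cup S_k\subseteq M\subseteq C$.
\item[(C3)] There is $S^\top\in\bS$ such that, for all $S\in\bS$, if $S^\top\subseteq\cl(S)$ and $S\cup S^\top$ is compatible, then $S^\top\subseteq S$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fit}
Let an imp-arg-IAF, rul-ISAF or prem-ISAF realise $\bS$ under $\sigma$. For $Z\subseteq V$, let $\cl(Z)$ be the intersection of $V$ with the least world including $Z$. Then $\cl$ fits $\bS$.
\end{lemma}

\begin{proof}
Least worlds exist by Facts~\ref{fact:worlds} and~\ref{fact:chain}. For (C1), take an extension of the least world. In (C2), all the $S_i$ have the same least world. Each is $\sigma$-admissible there by Fact~\ref{fact:basic}(iii), so their union is too, and it is included in an extension $M$ of that world. For (C3), let $S^\top$ be an anchor of the greatest world, and note that a world having $S$ as an extension includes $\cl(S)$.
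\end{proof}

For preferred semantics and implicative dependencies there are no further obstructions.

\begin{theorem}\label{thm:exact}
A family $\bS$ is realised by an imp-arg-IAF under $\pr$ iff some closure operator fits it.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:fit}. For the other, let $\cl$ fit $\bS$. List the sets $\cl(S)$, for $S\in\bS$, in an order that extends inclusion and puts those including $S^\top$ after all the others. For a closed set $C$, let $\kappa(C)$ be the last listed set included in $C$. It exists by (C1). Put $\bG_C=\{S\in\bS\mid\cl(S)=\kappa(C)\}$. The choice of the order ensures that
\begin{enumerate}
\item[(a)] $S\in\bG_{\cl(S)}$ for every $S\in\bS$;
\item[(b)] if $S\in\bG_C$ and $S\subseteq C'\subseteq C$ with $C'$ closed, then $S\in\bG_{C'}$;
\item[(c)] if $S^\top\subseteq C$, then $S^\top\subseteq\kappa(C)$.
\end{enumerate}

Start with the arguments $V$, and let any two incompatible ones defeat each other. Given $C\subseteq V$ and $\bG\subseteq\bS$, a \emph{filter} for $(C,\bG)$ is a set of new self-defeating arguments. It has one argument for each pair $(Y,v)$ with $v\in Y\subseteq C$ for which no $G\in\bG\cup\{S^\top\}$ satisfies $v\in G\subseteq Y$. This argument defeats $v$ and is defeated by each member of $V\setminus Y$, so it prevents a set $E\subseteq V$ from being admissible iff $v\in E\subseteq Y$. Say that $E$ \emph{passes} the filter if this happens for no pair. A set $E\not\subseteq C$ always passes. A set $E\subseteq C$ passes iff it is a (possibly empty) union of members of $\bG\cup\{S^\top\}$. For necessity, take $Y=E$.

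Add pairwise disjoint filters $\Phi_C$ for $(C,\bG_C)$, where $C$ is closed, and $\Psi_S$ for $(V,\{S\})$, where $S\in\bS$. As worlds take the set $\A$ of all arguments, together with
\[
W_C=C\cup\bigcup_{C'\subseteq C\text{ closed}}\Phi_{C'}\quad(C\text{ closed})\qquad\text{and}\qquad W^S=W_{\cl(S)}\cup\Psi_S\quad(S\in\bS).
\]
Since $W_C\cap W_{C'}=W_{C\cap C'}$, these sets are closed under intersection, so they are the worlds of an imp-arg-IAF. A subset of a world is admissible there iff it is a compatible subset of $V$ that passes all the filters in that world. The set $S^\top$ passes every filter, and by (b) all members of $\bG_C$ are admissible in $W_C$. We now inspect the preferred extensions.

\smallskip\noindent
[World $W_C$] A preferred extension $E$ passes $\Phi_C$, so it is a union of members of $\bG_C\cup\{S^\top\}$. Suppose that it includes no member of $\bG_C$. Then these members are non-empty admissible sets, so $E\ne\varnothing$, and $E=S^\top$. Otherwise let $S_1,\dots,S_k$ be the members of $\bG_C$ included in $E$. If $S^\top\subseteq E$, then $S^\top\subseteq S_1$ by (c) and (C3). So in any case $E=S_1\cup\dots\cup S_k$. By (C2), $E\subseteq M$ for some $M\in\bG_C$, and $E=M$ by maximality.

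\smallskip\noindent
[World $W^S$] The set $S$ is admissible by (a). Every admissible set is one of $\varnothing$, $S$, $S^\top$ and $S\cup S^\top$. If the last is admissible, it equals $S$ by (C3). So $S$ is preferred, and the only other possible preferred extension is $S^\top$.

\smallskip\noindent
[World $\A$] Because of $\Psi_{S^\top}$, the only preferred extension is $S^\top$.

\smallskip
Thus $\Ext_\pr=\bS$.
\end{proof}

The choice of a fitting closure operator cannot be replaced by a polynomial-time test, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
Let $\sigma\in\{\co,\pr,\gr\}$. For each of prem-ISAFs, rul-ISAFs and imp-arg-IAFs, deciding whether an explicitly listed family is realised under $\sigma$ is NP-hard. For imp-arg-IAFs and $\pr$, the problem is NP-complete.
\end{theorem}

\begin{proof}
We reduce from \textsc{Exact Cover} \citep{karp72}, which asks whether some of the sets in a given list partition a given universe. We may assume that the universe and the sets are non-empty and that each element lies in some set. By listing every set twice, we may also assume that each entry intersects another entry.

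Number the unordered pairs of distinct intersecting entries from $1$ to $m$. Use arguments $a,b,c,u,v$ and $t_1,\dots,t_m$, an argument $k_e$ for each element $e$, and an argument $x_F$ for each entry $F$. Put $D_j=\{a,c,t_j\}$ and $D=\{a,c,t_1,\dots,t_m\}$. Let $\bS$ consist of:
\begin{enumerate}
\item[(1)] $abuv$ and $cbuv$;
\item[(2)] for the $j$-th pair $\{F,F'\}$, the sets $D_j$, $D_j+u$, $D_j+v$, and $D_j\cup\{u,v\}\cup X$ for each non-empty $X\subseteq\{x_F,x_{F'}\}$;
\item[(3)] $\{a,c,t_1,\dots,t_j\}$ for $2\le j\le m$;
\item[(4)] for each element $e$, the sets $D+k_e+u$ and $(D+k_e)\cup\{x_F\mid e\in F\}$.
\end{enumerate}
By Fact~\ref{fact:chain}, the next two claims give hardness for all three classes.

\smallskip\noindent
[If there is an exact cover $\mathcal C$, a prem-ISAF realises $\bS$] Let $\Pi$ consist of $c,t_1,\dots,t_m$, the $k_e$, and the $x_F$ with $F\in\mathcal C$, in this order. Each trace contains at most one $x_F$, and inspection of (1)--(4) shows that initial segments of traces are traces. Each set in (1), (3) and (4) is alone in its fibre. If neither entry of the $j$-th pair is in $\mathcal C$, its six sets form one fibre, with a least and a greatest member. If $F\in\mathcal C$, then $F'\notin\mathcal C$ and there are two fibres. One is the chain of the two sets containing $x_F$. The other has least member $D_j$ and greatest member $D_j\cup\{u,v,x_{F'}\}$. So Theorem~\ref{thm:fibre} applies.

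\smallskip\noindent
[If an imp-arg-IAF realises $\bS$, there is an exact cover] Let $\cl$ fit $\bS$. The two sets in (1) have a compatible union that no member includes, so their closures differ by (C2). Hence $\{a,c\}\not\subseteq\cl(\varnothing)$. The member given by (C1) must then be in (1), and so $u,v\in\cl(\varnothing)$.

It follows that $D_j+u$ and $D_j+v$ both have closure $\cl(D_j)$. By (C2), this closure contains $x_F$ or $x_{F'}$. Therefore the entries in $\mathcal C=\{F\mid x_F\notin\cl(D)\}$ are pairwise disjoint. If they did not cover some $e$, the two sets in (4) for $e$ would both have closure $\cl(D+k_e)$. Their union is compatible, since $u$ occurs with each $x_F$ in (2), and no member includes it. This contradicts (C2).

\smallskip\noindent
[Membership in NP] We use Theorem~\ref{thm:exact}. Guess a subset of $V$ for each $S\in\bS$, and take as closed sets $V$ and all intersections of the guesses. If $\cl$ fits $\bS$, the guesses $\cl(S)$ give an operator that agrees with $\cl$ on $\bS$ and is at least as large at $\varnothing$, so it also fits. Conditions (C1) and (C3) are easy to check.

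For (C2) we adapt Gilmore's test for conformal hypergraphs \citep[see][]{berge89}. Within each class of members having the same closure, check (C2) for all pairs. Also, for all $M_1,M_2,M_3$ in the class, check it for the subfamily of those members of the class that are included in at least two of the $M_i$. This subfamily has a compatible union. These checks suffice. In a smallest counterexample $S_1,\dots,S_k$ with $k\ge3$, choose for $i=1,2,3$ some $M_i$ in the class that includes every $S_j$ with $j\neq i$. Each $S_j$ is then included in two of the $M_i$, so one of the checks fails.
\end{proof}

\subsection{Comparing Premises, Rules and Dependencies}

The three upper gaps can all be observed under complete, preferred and grounded semantics. We go through them from the top.

\begin{theorem}\label{thm:upper}
For $\sigma\in\{\co,\pr,\gr\}$, $\text{rul-ISAFs}\prec_\sigma\text{imp-arg-IAFs}\prec_\sigma\text{dep-arg-IAFs}$.
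\end{theorem}

\begin{proof}
A dep-arg-IAF realises $\{ab,bc,ac\}$ by Fact~\ref{fact:dep}, but no closure operator fits this family. Indeed, by (C1) and symmetry we may assume $ab\subseteq\cl(\varnothing)$. Then $bc$ and $ac$ have the same closure, and (C2) fails.

For the other separation, let
\[
\bS^*=\{ab,\ bc,\ ac,\ abc,\ abcd\}.
\]
Add self-defeating arguments $h_a$ and $h_b$, which defeat $a$ and $b$ respectively and are both defeated by $d$. The worlds $ab$, $abc$, $abc+h_a$, $abc+h_b$ and $abcd+h_a+h_b$ are closed under intersection. Their unique complete extensions are $ab$, $abc$, $bc$, $ac$ and $abcd$. So an imp-arg-IAF realises $\bS^*$.

Suppose that a rul-ISAF does. Note that $V=abcd$ is conflict-free. The least world includes a member of $\bS^*$, so by symmetry we may assume that $a$ and $b$ lie in every world. Let rule sets $R_1,R_2$ generate worlds with $bc\in\sigma(W_1)$ and $ac\in\sigma(W_2)$. Both worlds include $abc$. Let $W$ be generated by $R_1\cup R_2$.

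By Fact~\ref{fact:sub}, the proper subarguments of $d$ are among $a,b,c$. So if $d\in W$, then $d$ lies in $W_1$ or $W_2$, as its top rule (if any) is available in one of them. Hence $W\cap V=W_i\cap V$ for some $i$, say $i=1$. An anchor $G\in\bS^*$ of $W$ is then included in $W_1$. By Lemma~\ref{lem:anchor}, $G\subseteq bc$, so $G=bc$. But then $G\subseteq W_2$, and the lemma gives $bc\subseteq ac$, which is false.
\end{proof}

The last separation rests on the fact that one uncertain rule can produce several arguments, none of which has to be accepted whenever another is.

\begin{theorem}\label{thm:premrul}
For $\sigma\in\{\co,\pr,\gr\}$, $\text{prem-ISAFs}\prec_\sigma\text{rul-ISAFs}$.
\end{theorem}

\begin{proof}
Take ordinary premises $p,a,b,z,u,v$, the fixed strict rule $m\sto p$, and the uncertain strict rules $\sto m$ and $p\sto q$. Besides the premises, these give the argument $[\sto m]$, which we call $m$, and the arguments $y=[m\sto p]$, $x=[p\sto q]$ and $x'=[y\sto q]$. Let $V$ be this set of ten arguments.

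Add rules and contraries for the following blockers, as in the proof of Lemma~\ref{lem:block}. Triggers, guards and targets are now formulas.
\begin{align*}
\text{Fixed rules:}\quad&\ang{\{q\},\{m\},\{z\}},\quad\ang{\{m\},\{q\},\{a\}},\quad\ang{\{m,q\},\varnothing,\{b\}}.\\
\text{Uncertain rules:}\quad&\ang{\{m,q\},\varnothing,\{p,z,u\}},\quad\ang{\{m,q\},\varnothing,\{p,z,v\}}.
\end{align*}
A blocker targeting $p$ defeats $p$ and $x$. The arguments $m,y,x'$ have no defeaters. Every world has a unique complete extension, given by the following table, where $N=\{a,m,y,x'\}$.
\begin{center}
\begin{tabular}{ll}
Uncertain strict rules chosen & Extension\\\hline
none & $S_0=\{p,a,b,z,u,v\}$\\
only $p\sto q$ & $S_1=\{p,a,b,x,u,v\}$\\
only $\sto m$ & $S_2=\{p,m,y,b,z,u,v\}$\\
both, with no uncertain blocker & $M=V\setminus\{b\}$\\
both, with one uncertain blocker & $N+v$ or $N+u$\\
both, with both uncertain blockers & $N$
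\end{tabular}
\end{center}

Suppose that a prem-ISAF realises these seven sets. Let $\Pi$ consist of the members of $V$ that are uncertain premises in it. By Fact~\ref{fact:sub}, the least world including a possible extension $S$ is generated by its trace $S\cap\Pi$. Lemma~\ref{lem:fit} thus yields two properties. Some member has an empty trace. Two members with the same trace and a compatible union are included in a member with that trace.

The unions $S_0\cup S_1$ and $S_0\cup S_2$ are compatible, as $M$ contains $x,z,a,m,y$. No member includes either union. So $\Pi$ meets both $S_0\mathbin{\triangle}S_1=\{x,z\}$ and $S_0\mathbin{\triangle}S_2=\{a,m,y\}\subseteq N$. The member with empty trace must therefore be $S_0$, $S_1$ or $S_2$, whence $u,v\notin\Pi$. Now $N+u$ and $N+v$ have the same trace, and the only member including both is $M$. Its trace is different, since $\Pi$ meets $\{x,z\}$. This is a contradiction.
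\end{proof}

\subsection{Summary of Results}

\begin{theorem}\label{thm:map}
For finite frameworks and $\sigma\in\{\ad,\stb\}$,
\[
\text{arg-IAFs}\prec_\sigma\text{prem-ISAFs}\equiv_\sigma\text{rul-ISAFs}\equiv_\sigma\text{imp-arg-IAFs}\equiv_\sigma\text{dep-arg-IAFs},
\]
and the last four classes realise exactly the $\sigma$-candidates. For $\sigma\in\{\co,\pr,\gr\}$,
\[
\text{arg-IAFs}\prec_\sigma\text{prem-ISAFs}\prec_\sigma\text{rul-ISAFs}\prec_\sigma\text{imp-arg-IAFs}\prec_\sigma\text{dep-arg-IAFs}.
\]
With $\prec^p_\sigma$ in place of $\prec_\sigma$, the second chain holds under all five semantics.
\end{theorem}

\begin{proof}
The two chains follow from Fact~\ref{fact:chain} and Theorems~\ref{thm:universal}, \ref{thm:aux}, \ref{thm:upper} and~\ref{thm:premrul}. Each of their separations also holds for profiles. The admissible profile determines the possible preferred extensions, which settles $\prec_\ad^p$.

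It remains to prove the three upper separations for stable profiles. Take a framework without defeats, with arguments $V$ and worlds $\bW$, in which any two arguments share a world. Its stable profile is $\{\{W\}\mid W\in\bW\}$. In any framework with this profile, $V$ is conflict-free, so the stable extension of each world $W'$ must be $W'\cap V$. Hence the sets $W'\cap V$ are exactly the members of $\bW$. In the structured cases they are closed under subarguments, by Fact~\ref{fact:sub}.
\begin{itemize}
\item A dep-arg-IAF has $\bW=\{ab,bc,ac\}$. No imp-arg-IAF matches it, since $\bW$ has no greatest member.
\item An imp-arg-IAF has $\bW=\{\varnothing,a,b,c,abc\}$. In a matching rul-ISAF, $a$, $b$ and $c$ would have no proper subarguments, so each would consist of an uncertain rule with an empty body. Choosing two of these rules gives a set outside $\bW$.
\item The rul-ISAF with the uncertain rules $\Rightarrow p$ and $p\Rightarrow q$ has $|\bW|=3$. In a matching prem-ISAF there would be $2^k$ sets $W'\cap V$, where $k$ is the number of uncertain premises in $V$.\qedhere
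\end{itemize}
\end{proof}

\section{Other Structured Formalisms with Uncertain Components}\label{sec:other}

\subsection{Uncertainty in ABA}

\begin{definition}[\citealp{toni14,py26}]
A \textbf{flat ABA framework} consists of rules, a set of assumptions none of which is the head of a rule, and a single contrary $\overline a$ for each assumption $a$. A set $E$ of assumptions \emph{attacks} $a$ if $\overline a$ is derivable from $E$. It \emph{defends} $a$ if every set of assumptions attacking $a$ has a member attacked by $E$. The five semantics are defined from these notions as before. An \textbf{asu-IABAF} has uncertain assumptions and a \textbf{rul-IABAF} has uncertain rules. Any subset of the uncertain components may be chosen.
\end{definition}

We consider finite flat frameworks. As is customary for ABA signatures \citep{bru23}, extensions are here \emph{sets of assumptions}, so derived arguments are not observed. The structural bound $\text{rul-IABAFs}\lex\text{imp-arg-IAFs}$ \citep[Theorem~13]{py26} concerns derivations and does not apply to this reading. That paper leaves open whether the structural relation orders arg-IAFs, asu-IABAFs and rul-IABAFs in a chain. We prove the semantic counterpart.

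\begin{theorem}\label{thm:aba}
For finite flat frameworks, with extensions read as sets of assumptions,
\[
\text{arg-IAFs}\prec_\sigma\text{asu-IABAFs}\lex_\sigma\text{rul-IABAFs}\equiv_\sigma\text{dep-arg-IAFs}
\]
under all five semantics. The middle step is strict iff $\sigma\neq\ad$.
\end{theorem}

\begin{proof}
All contraries below are distinct new atoms. By Fact~\ref{fact:dep} and Theorem~\ref{thm:map}, dep-arg-IAFs realise exactly the candidates.

\smallskip\noindent
[rul-IABAFs realise every candidate] One self-attacking assumption gives the empty family under $\stb$. Otherwise let $V=\{v_1,\dots,v_n\}$ and list $\bS\subseteq\wp(V)$ as $S_1,\dots,S_m$ so that, for $j<k$, the first $v_i$ in $S_j\mathbin{\triangle}S_k$ belongs to $S_j$. Take a fixed fact $\to s_1$, uncertain facts $\to s_j$ for $j\ge2$, and fixed rules $s_{j+1}\to s_j$. Each choice makes exactly $s_1,\dots,s_k$ derivable, for some $k$, and every $k$ occurs. All further rules are fixed.

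For $\sigma\ne\ad$, the assumptions are $V$. Whenever $v_i\notin S_j$, add a rule with body $\{s_j\}\cup(S_j\cap\{v_1,\dots,v_{i-1}\})$ and head $\overline{v_i}$. Fix $k$ and a complete extension $E$. We show by induction on $i$ that $E$ contains $v_i$ if $v_i\in S_k$, and attacks it otherwise. If $v_i\notin S_k$, use the rule with $j=k$. If $v_i\in S_k$, an applicable rule for $\overline{v_i}$ has $j<k$ and $v_i\notin S_j$. The first element of $S_j\mathbin{\triangle}S_k$ then precedes $v_i$ and lies in $S_j\setminus S_k$. It occurs in the body and is attacked by $E$, so $E$ defends $v_i$. Thus $S_k$ is the only complete extension, and it is stable.

For $\ad$, add to $V$ self-attacking assumptions $h_j$ and $h_{j,w}$, for $j\le m$ and $w\in S_j$. Take the rules $w\to\overline{h_{j,w}}$, the rules $s_j,h_{j,w}\to\overline v$ for all $v\in V$, and the rules $s_j,h_j\to\overline v$ for $v\in V\setminus S_j$. For $j<m$, also take $s_{j+1}\to\overline{h_j}$ and $s_{j+1}\to\overline{h_{j,w}}$. Given $k$, the new assumptions with $j<k$ are attacked by $\varnothing$, and those with $j>k$ attack nothing in $V$. Those with $j=k$ leave exactly $\varnothing$ and $S_k$ admissible.

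\smallskip\noindent
[arg-IAFs $\prec_\sigma$ asu-IABAFs] For the inclusion, turn arguments into assumptions and each defeat $\ang{x,y}$ into a rule $x\to\overline y$. Uncertain assumptions $a,b,c$ with the rule $a,b\to\overline c$ realise the proper subsets of $abc$ under every $\sigma$. By Lemma~\ref{lem:union}, no arg-IAF does.

\smallskip\noindent
[The middle step] Under $\ad$, the construction of Theorem~\ref{thm:universal} carries over. Make $V$ uncertain. For each $Z\notin\bS$ add a fixed self-attacking assumption $h_Z$, rules $w\to\overline{h_Z}$ for $w\in V\setminus Z$, and rules $Z+h_Z\to\overline v$ for $v\in V$. So asu-IABAFs realise every $\ad$-candidate.

Under the other semantics, no asu-IABAF realises the family $\bS^*$ of Theorem~\ref{thm:upper}. For $\stb$, the set $ab$ would attack all fixed assumptions outside it and $abd$ would be conflict-free, making $abd$ a possible stable extension. For $\co$, $\pr$ and $\gr$, regard the set of available assumptions as a world. Lemma~\ref{lem:anchor} holds with the same proof, because what a set attacks does not depend on the world, and a smaller world contains fewer attacking sets. The argument of Theorem~\ref{thm:upper} now applies with $W=W_1\cup W_2$.
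\end{proof}

\subsection{Uncertainty in Deductive Argumentation}

\begin{definition}[\citealp{bh14,py26}]
A \textbf{simple knowledge base} contains literals and rules $\alpha_1\wedge\dots\wedge\alpha_k\to\beta$ over literals. We have $\Gamma\vdash\beta$ if $\Gamma$ contains such a rule and, for each $i$, either $\alpha_i\in\Gamma$ or $\Gamma\vdash\alpha_i$. An argument is a pair $\ang{\Gamma,\beta}$, where $\Gamma$ is a minimal subset of the base with $\Gamma\vdash\beta$. It defeats every argument containing a rule that has the complement of $\beta$ as an antecedent. An \textbf{ISLAF} is a simple knowledge base in which some formulas are uncertain.
\end{definition}

A literal on its own is not an argument in this logic. This allows uncertain literals to act without appearing in the graph.

\begin{theorem}\label{thm:simple}
Finite ISLAFs and finite imp-arg-IAFs have the same sets of completions, up to renaming. Hence all the results above on imp-arg-IAFs, including Theorem~\ref{thm:exact}, hold for finite ISLAFs.
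\end{theorem}

\begin{proof}
We have $\text{ISLAFs}\lex\text{imp-arg-IAFs}$ by \citet[Theorem~17]{py26}. For the converse, we add uncertain literals to the known way of encoding a graph in simple logic \citep{hw13,bh14}. Given an imp-arg-IAF with worlds $\bW$, take an uncertain literal $k_W$ for each $W\in\bW$. Take a fixed literal $t$ and, for each argument $x$, the fixed literal $\neg p_x$ and the fixed rule
\[
t\wedge\bigwedge_{W\in\bW,\ x\notin W}k_W\wedge\bigwedge_{\ang{y,x}\in\D}\neg p_y\ \to\ p_x .
\]
There is exactly one argument for each $p_x$, there are no others, and their defeats copy $\D$. The argument for $p_x$ is available iff $x$ lies in every $W$ for which $k_W$ is not chosen. So the resulting worlds are the intersections of subfamilies of $\bW$, the empty intersection being $\A$. By Fact~\ref{fact:worlds}, these are exactly the members of $\bW$.
\end{proof}

\begin{remark}
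Theorem~18 of \citet{py26} separates imp-arg-IAFs from ISLAFs by reusing a finite example from ASPIC$^+$. That reasoning needs each premise to be an argument. With the consequence relation above, Theorem~\ref{thm:simple} shows that a separating example would have to be infinite.
\end{remark}

\section{Conclusions and Research Perspectives}\label{sec:conclusion}

For finite frameworks and the five classical semantics, we have determined which of the structural differences between uncertain ASPIC$^+$ frameworks and their abstract counterparts affect acceptance. The large difference is the one between uncertain arguments and uncertain components. No number of never-accepted arguments removes it, even approximately. The differences among premises, rules and dependencies vanish for possible stable and admissible extensions. Under the other three semantics they persist, but adding at most two sets to a family makes it realisable with premises alone.

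Some questions remain. Under complete, preferred and grounded semantics we have necessary conditions, sufficient conditions and NP-hardness for the two ASPIC$^+$ formalisms, but no exact signature. The same holds for implicative dependencies under complete and grounded semantics. We do not know whether these realisability problems are in NP. Our general constructions may use exponentially many arguments, so they do not compare the formalisms in succinctness. Finally, it would be useful to know whether Theorem~\ref{thm:smooth} survives when defeats are uncertain too, since that is the natural abstract benchmark for uncertain preferences and contraries.

\begin{thebibliography}{99}
\small

\bibitem[Alfano et~al.(2022)]{agpt22}
G.~Alfano, S.~Greco, F.~Parisi and I.~Trubitsyna. Incomplete argumentation frameworks: Properties and complexity. In \emph{Proc.\ AAAI}, 2022.

\bibitem[Baumeister et~al.(2015)]{brs15}
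D.~Baumeister, J.~Rothe and H.~Schadrack. Verification in argument-incomplete argumentation frameworks. In \emph{Proc.\ ADT}, 2015.

\bibitem[Berge(1989)]{berge89}
C.~Berge. \emph{Hypergraphs: Combinatorics of Finite Sets}. North-Holland, 1989.

\bibitem[Berthold et~al.(2023)]{bru23}
M.~Berthold, A.~Rapberger and M.~Ulbricht. On the expressive power of assumption-based argumentation. In \emph{Proc.\ JELIA}, 2023.

\bibitem[Besnard and Hunter(2014)]{bh14}
P.~Besnard and A.~Hunter. Constructing argument graphs with deductive arguments: A tutorial. \emph{Argument \& Computation}, 5(1), 2014.

\bibitem[Dung(1995)]{dung95}
P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem[Dunne et~al.(2015)]{dunne15}
P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler and S.~Woltran. Characteristics of multiple viewpoints in abstract argumentation. \emph{Artificial Intelligence}, 228:153--178, 2015.

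\bibitem[Fazzinga et~al.(2020)]{fff20}
B.~Fazzinga, S.~Flesca and F.~Furfaro. Revisiting the notion of extension over incomplete abstract argumentation frameworks. In \emph{Proc.\ IJCAI}, 2020.

\bibitem[Fazzinga et~al.(2021)]{fff21}
B.~Fazzinga, S.~Flesca and F.~Furfaro. Reasoning over argument-incomplete AAFs in the presence of correlations. In \emph{Proc.\ IJCAI}, pages 189--195, 2021.

\bibitem[Hunter and Woltran(2013)]{hw13}
A.~Hunter and S.~Woltran. Structural properties for deductive argument systems. In \emph{Proc.\ ECSQARU}, 2013.

\bibitem[Karp(1972)]{karp72}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Karpas(2017)]{karpas17}
I.~Karpas. Two results on union-closed families. arXiv:1708.01434, 2017.

\bibitem[Mailly(2024)]{mailly24}
J.-G. Mailly. Constrained incomplete argumentation frameworks: Expressiveness, complexity and enforcement. \emph{AI Communications}, 2024.

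\bibitem[Modgil and Prakken(2013)]{mp13}
S.~Modgil and H.~Prakken. A general account of argumentation with preferences. \emph{Artificial Intelligence}, 195:361--397, 2013.

\bibitem[Odekerken et~al.(2025)]{olwj25}
D.~Odekerken, T.~Lehtonen, J.~P. Wallner and M.~J\"arvisalo. Argumentative reasoning in ASPIC$^+$ under incomplete information. \emph{Journal of Artificial Intelligence Research}, 2025.

\bibitem[O'Donnell(2014)]{odonnell14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Proietti and Yuste-Ginel(2026)]{py26}
C.~Proietti and A.~Yuste-Ginel. Expressivity results for structured argumentation frameworks with uncertain rules and premises. \emph{Journal of Artificial Intelligence Research}, 87, Article~15, 2026. arXiv:2510.18631.

\bibitem[Toni(2014)]{toni14}
F.~Toni. A tutorial on assumption-based argumentation. \emph{Argument \& Computation}, 5(1), 2014.

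\bibitem[Yuste-Ginel(2026)]{y26}
A.~Yuste-Ginel. Some results about the expressivity of preference-incomplete structured argumentation frameworks. arXiv:2606.23055, 2026.

\bibitem[Yuste-Ginel and Proietti(2023)]{yp23}
A.~Yuste-Ginel and C.~Proietti. On the instantiation of argument-incomplete argumentation frameworks. \emph{CEUR Workshop Proceedings}, 3546, 2023.

\end{thebibliography}

\end{document}
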